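# Huber's minimax problem in partially linear models with missing responses: how the optimal score depends on the estimation of the missing probability

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Huber's minimax variance problem for inverse probability weighted M-estimators of the marginal location in a partially linear model with responses missing at random. The response lies in a symmetric $\varepsilon$-contamination neighborhood of a normal law with known scale, and the probability $p$ of observing it is bounded away from zero. The errors are symmetric, and either $\varepsilon$-contaminated normal with no larger scale or, for $\varepsilon\le1/4$, unimodal. When $p$ is estimated nonparametrically, Huber's score with its complete-data tuning constant is minimax, whatever $p$ is.

Suppose further that $p$ depends only on the continuous covariate of the nonparametric component. When $p$ is known or fitted by maximum likelihood, the minimax score is an explicit isotonic regression. The minimax variance is then strictly larger unless $p$ is constant, by a factor whose sharp upper bound is $\pi/2$. Both variances are also minimax among all estimators: the larger when the regression function is unrestricted, the smaller over a least favorable compact class of regression functions.

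**Keywords** Gross-error neighborhood · Inverse probability weighting · Isotonic regression · Minimax variance · Missing at random · Robust estimation

**Mathematics Subject Classification** 62G35 · 62C20 · 62F12

## 1 Introduction

Let the responses follow the partially linear model $y_i=\mathbf x_i^{\mathrm T}\boldsymbol\beta_0+g_0(t_i)+e_i$, and suppose that $y_i$ is recorded only with probability $p(\mathbf x_i,t_i)$. To estimate the marginal location $\theta$ robustly, Bianco et al. (2010) proposed the weighted simplified M-estimator, which divides the score of each recorded response by $p$ or by an estimate of $p$. As they do, we call $p$ the missing probability. Bianco et al. (2011) obtained the asymptotic variances $\upsilon^{(1)}$, $\upsilon^{(2)}$ and $\upsilon^{(3)}$ that arise when $p$ is known, fitted parametrically and estimated with a kernel. For a logistic model fitted by maximum likelihood they proved that $\upsilon^{(3)}\le\upsilon^{(2)}\le\upsilon^{(1)}$. This is the robust counterpart of an effect studied by Pierce (1982), Robins et al. (1994) and Hirano et al. (2003).

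These comparisons keep the score function fixed and do not say how to choose it. With complete data, Huber (1964) found the score that minimizes the largest variance over a contamination neighborhood. His problem has since been treated for other central distributions (Collins and Wiens 1985) and in high-dimensional regression (Donoho and Montanari 2015). With incomplete data, Hulliger (1995) robustified the Horvitz–Thompson estimator, and Sued and Yohai (2013) bounded the breakdown point of regression-based estimators. Cantoni and de Luna (2018) and Bianco et al. (2020) introduced augmented estimators, with tuning constants chosen for efficiency at clean data. To our knowledge, the minimax variance problem has not been solved for responses missing at random.

In this paper we ask whether the three estimators have the same minimax score. In general they do not. We assume symmetric contamination of size $\varepsilon$, a known marginal scale and $\inf p>0$. The errors are symmetric, and either contaminated normal with scale at most the marginal one or, if $\varepsilon\le 1/4$, unimodal. Write $M=E(1/p)$.

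For $\upsilon^{(3)}$, Huber's score stays minimax with no change of tuning constant, and his minimax variance is multiplied by $M$. For $\upsilon^{(1)}$, and for $\upsilon^{(2)}$ under maximum likelihood, we solve the problem when $t$ is continuous and $p$ depends only on $t$. The solution depends on the distribution of $p$. In the extreme case it is Huber's score for the larger contamination level $1-(1-\varepsilon)/M$. Thus missing responses can act as additional gross errors, and nonparametric estimation of $p$ removes this effect. Under the same conditions, each of the two minimax variances is also a sharp bound for arbitrary estimators.

Two of our devices come from elsewhere. Feng et al. (2024) use monotone projections of a score in the quantile scale, for complete data and a different criterion. Robins and Ritov (1997) use randomly drawn rough regression functions to show that efficiency need not be attainable uniformly. The main new ingredient is a variance inequality for Huber's score under arbitrary shifts (Proposition 3.1).

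Section 2 describes the estimators and the neighborhood. Section 3 gives the minimax scores and compares them, and Sect. 4 treats arbitrary estimators. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2 The estimators and the minimax problem

Write $\mathbf w=(\mathbf x^{\mathrm T},t)^{\mathrm T}$. We observe $n$ independent copies of $(\delta y,\mathbf w,\delta)$, where

$$y=m(\mathbf w)+e,\qquad m(\mathbf w)=\mathbf x^{\mathrm T}\boldsymbol\beta_0+g_0(t),\qquad P(\delta=1\mid y,\mathbf w)=p(\mathbf w).\tag{1}$$

Here $\delta$ is binary, $g_0$ is measurable and $e$ is independent of $\mathbf w$. The law of $\mathbf w$ and the function $p$ form the *design*, which is fixed throughout.

### 2.1 The neighborhood

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. For $0<\varepsilon<1$, let $\mathcal F_\varepsilon$ be the set of laws $(1-\varepsilon)\Phi+\varepsilon H$ with $H$ symmetric. We take the marginal scale equal to one and use the following assumptions.

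**A1.** $\inf p(\mathbf w)>0$.

**A2.** For some $\theta$, the law of $u=y-\theta$ belongs to $\mathcal F_\varepsilon$.

**A3.** The error $e$ has a symmetric, bounded and continuous density, and at least one of the following holds:

- (a) the law of $e/\sigma_0$ belongs to $\mathcal F_\varepsilon$ for some $0<\sigma_0\le1$;
- (b) the density of $e$ is unimodal and $\varepsilon\le1/4$.

**A4.** The covariate $t$ has a continuous distribution, and $p$ depends only on $t$.

We denote by $\mathcal P$ the set of laws (1) that have the given design and satisfy A2 and A3.

*Remark 2.1* The simplified estimator does not fit the regression, so the choice of its score should allow for any $m$ and any error law compatible with A2. Outliers may therefore come from the errors or from the regression function. Assumption A4 is used only for lower bounds. All results remain true if $\mathcal P$ is defined by only one of the alternatives in A3, because the errors in our lower bounds are both contaminated normal and unimodal.

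We recall the solution of Huber (1964). Let

$$N(s)=E\max(1,|Z|/s)=2\Phi(s)-1+2\varphi(s)/s,$$

and let $k=k(\varepsilon)$ solve $(1-\varepsilon)N(k)=1$. Put $\psi_k(z)=\max(-k,\min(z,k))$. The least favorable law $F^*\in\mathcal F_\varepsilon$ has a density $f^*$ with $f^*=(1-\varepsilon)\varphi$ on $[-k,k]$ and $-(\log f^*)'=\psi_k$. If $u^*\sim F^*$, its Fisher information is

$$I=I(\varepsilon)=E\psi_k^2(u^*)=(1-\varepsilon)E\psi_k^2(Z)+\varepsilon k^2=(1-\varepsilon)(2\Phi(k)-1).\tag{2}$$

With complete data, $\psi_k$ is minimax and the minimax variance is $1/I$.

### 2.2 The weighted simplified estimators

Let $\Psi$ be the class of odd functions of bounded variation. It contains the bounded monotone scores, the usual redescending scores and the sign function. Given $\psi\in\Psi$ and an estimator $p_n$ of $p$, the weighted simplified M-estimator is a root of

$$U_n(a)=\sum_{i=1}^n\frac{\delta_i}{p_n(\mathbf w_i)}\,\psi(y_i-a).\tag{3}$$

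For nondecreasing $\psi$, this means any point at which $U_n$ changes sign.

There are three choices for $p_n$: the true $p$, a parametric fit $G(\mathbf w,\widehat{\boldsymbol\lambda})$, and a kernel smoother of the $\delta_i$. In the second case, let $G'$ be the gradient of $G$ at the true parameter and let $\boldsymbol\eta=\boldsymbol\eta(\delta,\mathbf w)$ be the influence function of $\widehat{\boldsymbol\lambda}$. Both depend only on the design and the fitting method. We assume that $E\|G'\|<\infty$ and that $\boldsymbol\Sigma=E\boldsymbol\eta\boldsymbol\eta^{\mathrm T}$ is finite.

Under regularity conditions on $\psi$ and $p_n$, Theorems 4.1–4.3 of Bianco et al. (2011) give the asymptotic variances $\upsilon^{(j)}(\psi,P)=\gamma^{(j)}/B^2$, where $B=E\psi'(u)$ and

$$\gamma^{(1)}=E\frac{\psi^2(u)}{p},\qquad \gamma^{(2)}=E\Big[\frac{\delta\psi(u)}{p}-\boldsymbol\eta^{\mathrm T}\mathbf d\Big]^2,\qquad \mathbf d=E\frac{\psi(u)G'}{p},$$

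$$\gamma^{(3)}=E\psi^2(u)+E\Big[\Big(\frac1p-1\Big)\operatorname{Var}(\psi(u)\mid\mathbf w)\Big].\tag{4}$$

For general $\psi\in\Psi$ we read $B$ as $\int f_u\,d\psi$, where $f_u$ is the continuous density of $u$. We put $\upsilon^{(j)}=\infty$ if $B=0$. Following Huber, we take these expressions as the loss and define

$$V^{(j)}=\inf_{\psi\in\Psi}\ \sup_{P\in\mathcal P}\upsilon^{(j)}(\psi,P),\qquad j=1,2,3.$$

A score attaining the infimum is called minimax. Section 3 concerns these functionals. Section 4 concerns the estimators themselves and does not rely on the cited limit theorems.

## 3 Minimax score functions

### 3.1 Known or parametrically estimated missing probability

Let $Q$ be the quantile function of $1/p(\mathbf w)$, so that $M=\int_0^1Q$. Let $\ell$ be the quantile function of $|\psi_k(u^*)|$, that is,

$$\ell(v)=\Phi^{-1}\Big(\frac12+\frac{v}{2(1-\varepsilon)}\Big)\ \text{ for }v\le I,\qquad \ell(v)=k\ \text{ for }v\ge I.$$

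Define $K$ on $[0,M]$ by $K(\int_0^vQ)=\int_0^v\ell$, and let $K_*$ be its greatest convex minorant. Let $\chi(v)$ be the right derivative of $K_*$ at $\int_0^vQ$. Thus $\chi$ is the isotonic regression of $\ell/Q$ with weight $Q$ (Barlow et al. 1972). Finally, set

$$\psi_Q(z)=\operatorname{sg}(z)\,\chi\big(2F^*(|z|)-1\big),\qquad J=\int_0^1\chi^2Q.\tag{5}$$

**Theorem 3.1** *Assume* A1.

(a) *For every $P\in\mathcal P$, $\upsilon^{(1)}(\psi_Q,P)\le1/J$.*

(b) *If* A4 *holds, then $V^{(1)}=1/J$, and $V^{(2)}\ge1/J$ for every parametric fit as in Sect.* 2.2.

(c) *Suppose that $p<1$, that the parametric score $\mathbf s=(\delta-p)G'/(p(1-p))$ has a finite nonsingular covariance matrix $\mathbf A_1$, and that $E\,\mathbf s\boldsymbol\eta^{\mathrm T}$ is the identity matrix. Let $\Lambda$ be the largest eigenvalue of $\boldsymbol\Sigma\mathbf A_1$. Then $\upsilon^{(2)}\le\Lambda\upsilon^{(1)}$ for all $\psi$ and $P$. In particular, for maximum likelihood and under* A4, *$V^{(2)}=1/J$ and $\psi_Q$ is minimax.*

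*Remark 3.1* The identity required in (c) is the usual one for the influence function of a regular estimator. Bianco et al. (2011, Sect. 4.3) observed that a robust logistic fit may do worse than the true $p$. Part (c) bounds this loss by the reciprocal of the smallest efficiency of the fit. Part (b) shows that, under A4, no such finite-dimensional fit improves the minimax variance.

### 3.2 Nonparametrically estimated missing probability

The conditional variance in (4) is that of $\psi(a+e)$ at the shift $a=m(\mathbf w)-\theta$. Units with large weights may have any value of $a$, so we need a bound that is uniform in $a$.

**Proposition 3.1** *Under* A2 *and* A3, *with $k=k(\varepsilon)$,*

$$\operatorname{Var}\psi_k(a+e)\le I\qquad\text{for every }a\in\mathbb R.$$

*Equality holds for $a=0$ and $e\sim F^*$.*

*Remark 3.2* For a given error law, the variance need not be largest at $a=0$. If $e$ is almost zero with probability $1-\varepsilon$ and widely spread otherwise, the variance is close to $\varepsilon k^2$ at $a=0$ and to $\varepsilon(2-\varepsilon)k^2$ at $a=k$. So the proposition does not follow from a comparison with the unshifted case. Its proof uses the equation linking $k$ to $\varepsilon$.

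**Theorem 3.2** *Assume* A1. *Then $V^{(3)}=M/I$, and $\psi_k$ with $k=k(\varepsilon)$ is minimax. Every minimax score equals a multiple of $\psi_k$ almost everywhere.*

### 3.3 Comparison of the two solutions

Put $\varepsilon_M=1-(1-\varepsilon)/M$ and $k_M=k(\varepsilon_M)$.

**Theorem 3.3** *Under* A1,

$$\frac MI\ \le\ \frac1J\ \le\ \frac1{M\,I(\varepsilon_M)}\ <\ \frac\pi2\,\frac MI.\tag{6}$$

(a) *The following are equivalent: the first inequality is an equality; $\psi_Q$ is a multiple of $\psi_k$; $p$ is almost surely constant.*

(b) *If $p$ takes only the values $1$ and $p_1$, with $p_1\le k_M/k$, then the second inequality is an equality and $\psi_Q=\psi_{k_M}$.*

(c) *The supremum of $V^{(1)}/V^{(3)}$ over all $\varepsilon$ and all designs satisfying* A1 *and* A4 *is $\pi/2$.*

*Remark 3.3* Take $\varepsilon=0.05$, so that $k\approx1.40$. Consider a two-stage study satisfying A4 in which a tenth of the population is measured with probability $0.1$ and the rest is always measured. Only 9% of the responses are missing, but $M=1.9$ and $\varepsilon_M=1/2$. With the true weights, the minimax tuning constant falls to about $0.44$ and the minimax variance is $3.12$. Keeping the constant $1.40$ gives a maximal variance of $4.03$. With nonparametric weights, the constant $1.40$ is minimax and the maximal variance is $2.39$.

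## 4 Minimax bounds for arbitrary estimators

We now allow any estimator $\widetilde\theta_n$, including those that know the design and fit model (1). For $c>0$ and $\mathcal P'\subset\mathcal P$, let

$$R_c(\mathcal P')=\inf_{(\widetilde\theta_n)}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P'}P\big(\sqrt n\,|\widetilde\theta_n-\theta|>c\big).$$

A centered normal limit with variance $V$ corresponds to the value $2\Phi(-c/\sqrt V)$. For a set $\mathcal K$ of functions of $\mathbf w$, let $\mathcal P_{\mathcal K}$ consist of the laws in $\mathcal P$ with $m-\theta\in\mathcal K$. Compactness of $\mathcal K$ refers to convergence in probability. For example, bounded $\boldsymbol\beta_0$ together with a Hölder ball for $g_0-\theta$ gives a relatively compact set.

**Theorem 4.1** *Assume* A1 *and* A4, *and let $c>0$.*

(a) *$R_c(\mathcal P)=2\Phi(-c\sqrt J)$. This value is attained by the estimator* (3) *with $p_n=p$ and $\psi=\psi_Q$.*

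(b) *$R_c(\mathcal P_{\mathcal K})\le2\Phi(-c\sqrt{I/M})$ for every compact $\mathcal K$, with equality for some compact $\mathcal K$.*

The upper bound in (b) is approached by (3) with $\psi=\psi_k$ and

$$p_n(\mathbf w)=p(\mathbf w)\,\frac1{n_j}\sum_{i:\,\mathbf w_i\in\mathcal B_j}\frac{\delta_i}{p(\mathbf w_i)},\qquad \mathbf w\in\mathcal B_j.\tag{7}$$

Here $\{\mathcal B_j\}$ is a sufficiently fine finite partition, and $n_j$ is the number of $\mathbf w_i$ in $\mathcal B_j$. If $p$ is constant on the cells, (7) is the observed response rate in each cell.

## 5 Concluding remarks

The score and the method of estimating the missing probability should be chosen together. With nonparametric weights, Huber's tuning needs no correction for missing responses. With true or maximum likelihood weights, and under A4, the minimax score is $\psi_Q$, which can clip much earlier.

Theorem 4.1 also shows what the gain from estimating $p$ depends on. It is available uniformly over every compact class of regression functions. When $g_0$ is unrestricted, no procedure has a smaller asymptotic maximal risk than the estimator with the true weights and the score $\psi_Q$.

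Several cases are not covered. If $p$ also depends on $\mathbf x$, Theorem 3.2 still holds, but we have only shown that $V^{(1)}\le1/J$. We make no claim for general unimodal errors when $\varepsilon>1/4$, for unknown scale, or for asymmetric contamination. The uniform bound in Theorem 4.1(b) is proved for (7), not for the kernel smoother. Finally, our least favorable laws have very small or very large signal-to-noise ratios, and fixing this ratio gives a different problem.

## Appendix

Integrals of $\ell$, $Q$ and $\chi$ are over $(0,1)$ unless limits are shown. We use the Hardy–Littlewood inequality: if $X_1,X_2\ge0$ have quantile functions $\xi_1,\xi_2$, then $EX_1X_2\le\int\xi_1\xi_2$, with equality when they are comonotone.

### 6.1 Proofs for a known or parametrically estimated missing probability

Let

$$\Delta(v)=\int_0^v(\ell-\chi Q)=(K-K_*)\Big(\int_0^vQ\Big).$$

By the definition of $K_*$, we have $\Delta\ge0$ and $\Delta(0)=\Delta(1)=0$. The function $\chi$ is nondecreasing, takes values in $[0,k]$, and is constant on each component of $\{\Delta>0\}$. Moreover, $\chi>0$ on $(0,1)$. Otherwise $\chi$ would vanish on a component $(0,b)$, giving the contradiction $0=\Delta(b)=\int_0^b\ell$.

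**Lemma 6.1** *Assume* A1.

(a) *$\int\chi\ell=J$, and $(\int\xi\ell)^2\le J\int\xi^2Q$ for every bounded nondecreasing $\xi\ge0$.*

(b) *$\chi$ is constant on $[I,1)$.*

(c) *As random variables on $(0,1)$, $\omega=\ell/\chi$ is smaller than $Q$ in the convex order.*

*Proof* (a) Integration by parts gives $\int\xi(\ell-\chi Q)=-\int\Delta\,d\xi\le0$, with equality for $\xi=\chi$. Now apply the Cauchy–Schwarz inequality to $\int\xi\chi Q$.

(b) On $[\int_0^IQ,M]$ the slope $k/Q$ of $K$ is nonincreasing. Hence $K-K_*$ is concave and nonnegative there, so it is either positive in the interior or identically zero. In both cases $K_*$ is affine on this interval.

(c) On $\{\Delta=0\}$ we have $\Delta'=0$, and so $\omega=Q$, almost everywhere. On a component $(a,b)$ of $\{\Delta>0\}$, $\chi$ equals a constant $\chi_0$ and $\omega$ is nondecreasing. For a convex, differentiable and Lipschitz function $\Upsilon$,

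$$\int_a^b[\Upsilon(Q)-\Upsilon(\omega)]\ge\int_a^b\Upsilon'(\omega)(Q-\omega)=\frac1{\chi_0}\int_a^b\Delta\,d\Upsilon'(\omega)\ge0.$$

Linear $\Upsilon$ shows that $\int\omega=M$. Summing over the components gives the claim. □

Under A4 we may transform $t$ so that it is uniform on $(0,1)$. The following construction imitates any dependence between the response and $t$ by a regression function. Let $(z,t)$ have a given joint law, and let $F_j$ be the conditional distribution function of $z$ given $t\in C_j=((j-1)/L,j/L]$. For $\boldsymbol\zeta\in[0,1)^L$, define almost everywhere

$$g_{L,\boldsymbol\zeta}(t)=F_j^{-1}(\{Lt+\zeta_j\}),\qquad t\in C_j,\tag{8}$$

where braces denote the fractional part. On each cell, $g_{L,\boldsymbol\zeta}(t)$ has the same conditional law as $z$. In particular, its marginal law is exactly that of $z$. Since cell averages converge in $L^1$, for bounded measurable $a$ and integrable $b$ we have

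$$E[a(g_{L,\boldsymbol\zeta}(t))\,b(t)]\to E[a(z)\,b(t)]\qquad\text{as }L\to\infty.\tag{9}$$

If $z-\theta\sim F^*$ and $0<\sigma<1$, then the model

$$y=\theta+\sqrt{1-\sigma^2}\,\big(g_{L,\boldsymbol\zeta}(t)-\theta\big)+\sigma Z\tag{10}$$

belongs to $\mathcal P$, because the standard normal component of $F^*$ gives a standard normal component of $y-\theta$.

*Proof of Theorem 3.1* (a) For $s\le k$, A2 gives $P(|u|\le s)\ge P(|u^*|\le s)$. By Lemma 6.1(b), $|\psi_Q(u)|$ is a nondecreasing function of $\min(|u|,k)$, so its quantile function is at most $\chi$. Hence $\gamma^{(1)}\le\int\chi^2Q=J$. The measure $d\psi_Q$ is nonnegative and carried by $[-k,k]$, where $f_u\ge f^*$. Therefore

$$B\ge\int f^*d\psi_Q=E\psi_Q(u^*)\psi_k(u^*)=\int\chi\ell=J,$$

and $\upsilon^{(1)}\le1/J$.

(b) Let $\psi\in\Psi$ not vanish almost everywhere, and let $\xi$ be the quantile function of $|\psi(u^*)|$. Couple $z=u^*$ with $t$ so that $|\psi(z)|$ and $1/p(t)$ are comonotone and the sign of $z$ is independent of $(|z|,t)$.

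Consider (10) with $\theta=0$, and let $L\to\infty$ and then $\sigma\to0$. By (9) and the almost everywhere continuity of $\psi$,

$$\gamma^{(1)}\to\int\xi^2Q>0,\qquad \mathbf d\to E\big[\psi(z)\,E(G'/p\mid t)\big]=\mathbf 0.$$

Thus $\gamma^{(2)}$ has the same limit as $\gamma^{(1)}$. The density of $y$ converges boundedly to $f^*$, so

$$|B|\to|E\psi(u^*)\psi_k(u^*)|\le\int\xi\ell.$$

By Lemma 6.1(a), both $\sup_P\upsilon^{(1)}$ and $\sup_P\upsilon^{(2)}$ are at least $1/J$. Together with (a), this proves (b).

(c) On $L^2(P)$ define $\Pi X=\boldsymbol\eta^{\mathrm T}E(\mathbf sX)$. This operator is idempotent, since $E\,\mathbf s\boldsymbol\eta^{\mathrm T}$ is the identity. With $\mathbf b=E(\mathbf sX)$,

$$\|\Pi X\|^2=\mathbf b^{\mathrm T}\boldsymbol\Sigma\mathbf b\le\Lambda\,\mathbf b^{\mathrm T}\mathbf A_1^{-1}\mathbf b\le\Lambda\|X\|^2.$$

A bounded idempotent on a Hilbert space, other than $0$ and $\mathrm{Id}$, satisfies $\|\mathrm{Id}-\Pi\|=\|\Pi\|$ (see Szyld 2006). For $X=\delta\psi(u)/p$ we have $E(\mathbf sX)=\mathbf d$, and hence $\gamma^{(2)}=\|X-\Pi X\|^2\le\Lambda\gamma^{(1)}$. For maximum likelihood, $\boldsymbol\eta=\mathbf A_1^{-1}\mathbf s$ and $\Lambda=1$. □

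### 6.2 Proofs for a nonparametrically estimated missing probability

From (2) and $P(|u^*|>k)=1-I$ we get

$$k^2(1-I)\le I<k^2.\tag{11}$$

Put $\Gamma(k)=(2\Phi(k)-1)N(k)$. Then $\Gamma'(k)=2\varphi(k)N(k)(1-I/k^2)>0$, so

$$\Gamma(k)=\frac{I}{(1-\varepsilon)^2}\ \text{ increases strictly from }\frac2\pi\text{ to }1\text{ as }k\text{ runs over }(0,\infty).\tag{12}$$

The function $N$ is decreasing, with $N(3/4)=1.349\ldots$ and $N(4/5)=1.300\ldots$. Thus $k>3/4$ if $\varepsilon\le1/4$, and $k<4/5$ if $\varepsilon>1/4$.

*Proof of Proposition 3.1* By symmetry we may take $a\ge0$. Steps 1–3 treat $\varepsilon\le1/4$, and Step 4 treats $\varepsilon>1/4$.

*Step 1: reduction to a tail bound.* We have

$$T_e(s):=P(|e|>s)\le T(s):=1-(1-\varepsilon)(2\Phi(s)-1),\qquad s\ge0.\tag{13}$$

This is immediate under A3(a). Under A3(b), $P(|e+b|\le s)\le P(|e|\le s)$ for every $b$. Hence $P(|u|\le s)\le P(|e|\le s)$, and (13) follows from A2.

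In Steps 1–3 we use only (13) and the symmetry of $e$. If $a>k$, then $\psi_k(a+e)=\psi_k(k+e')$ with $e'=\operatorname{sg}(e)(|e|-a+k)_+$, and $e'$ is symmetric and satisfies (13). So we may assume that $a\le k$.

We have $\psi_k(a+e)-a=\min(e_+,k-a)-\min(e_-,k+a)$. Therefore, for every $b$,

$$\operatorname{Var}\psi_k(a+e)\le E(\psi_k(a+e)-a+b)^2=b^2+\int_0^{k-a}2sT_e(s)\,ds+\int_{k-a}^{k+a}(s-b)T_e(s)\,ds.\tag{14}$$

By (2), $I=\int_0^k2sT(s)\,ds$. If $T_e$ is replaced by $T$, the right side of (14) becomes $I-D(a,b)$, where

$$D(a,b)=\int_{k-a}^k(s+b)T(s)\,ds-\int_k^{k+a}(s-b)T(s)\,ds-b^2.$$

*Step 2: $k\ge6/5$.* Take $b=0$. The weights in (14) are nonnegative, so it suffices to show that

$$D(a,0)=\int_0^a\big[(k-x)T(k-x)-(k+x)T(k+x)\big]dx\ge0.$$

The hazard rate $h=-T'/T$ satisfies $h'(s)=h(s)(h(s)-s)$. Also, $h(s)>s$ is equivalent to $(1-\varepsilon)N(s)>1$, that is, to $s<k$. So $h$ increases up to $k$ and decreases afterwards. The function

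$$x\mapsto\log\frac{(k-x)T(k-x)}{(k+x)T(k+x)}$$

vanishes at $0$, and its derivative $h(k-x)+h(k+x)-2k/(k^2-x^2)$ decreases on $(0,k)$. The integrand of $D(a,0)$ can therefore change sign only from positive to negative. It follows that $D(a,0)\ge\min(0,D(k,0))$.

Using $\varepsilon=(1-\varepsilon)(N(k)-1)$, we obtain

$$\begin{aligned}D(k,0)&=I-\tfrac12\big[(1-\varepsilon)E\psi_{2k}^2(Z)+4\varepsilon k^2\big]\\&\ge(1-\varepsilon)\Big[2\Phi(k)-\tfrac32-4k\{\varphi(k)-k\Phi(-k)\}\Big].\end{aligned}$$

The last bracket has derivative $8k\Phi(-k)-2\varphi(k)$. This is positive for $k\ge1$, because $\Phi(-k)\ge k\varphi(k)/(1+k^2)$. At $k=6/5$ we have $\Phi(k)=0.8849303\ldots$ and $\varphi(k)=0.1941860\ldots$, and the bracket exceeds $0.0005$. Hence $D(k,0)>0$.

*Step 3: $3/4\le k\le6/5$.* Take $b=a/2$, and write $-T'(s)=c_\varepsilon e^{-s^2/2}$ with $c_\varepsilon=2\varphi(0)/N(k)$.

The weight $s-b$ in (14) is negative somewhere only if $d=b-(k-a)>0$. In that case $d\le a/2$. Since $T_e$ is nonincreasing and $|T'|\le c_\varepsilon$,

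$$\int_{b-d}^{b+d}(s-b)T_e(s)\,ds\le0\le\int_{b-d}^{b+d}(s-b)T(s)\,ds+\tfrac23c_\varepsilon d^3.$$

Applying (13) on the rest of the range gives, in all cases,

$$I-\operatorname{Var}\psi_k(a+e)\ge D(a,a/2)-c_\varepsilon ka^2/12.$$

Define $\rho(k+x)=(a-|x|)(k+x/2)$ for $|x|\le a$. This function is nonnegative and vanishes at $k\pm a$. Its derivative is $s+b$ to the left of $k$ and $-(s-b)$ to the right. Moreover,

$$\int\rho(s)\,ds=ka^2,\qquad\int s^2\rho(s)\,ds=ka^2(k^2+a^2/3).$$

Integration by parts, Jensen's inequality and $a\le k$ yield

$$D(a,a/2)+\frac{a^2}4=c_\varepsilon\int\rho(s)e^{-s^2/2}ds\ge c_\varepsilon ka^2e^{-2k^2/3}.$$

Consequently $I-\operatorname{Var}\psi_k(a+e)\ge a^2(W(k)-1/4)$, where

$$W(k)=\frac{2\varphi(0)\,k}{N(k)}\Big(e^{-2k^2/3}-\frac1{12}\Big).$$

The function $N$ is log-convex, being a mixture of the log-convex functions $k\mapsto\max(1,|z|/k)$. The last factor of $W$ is positive and log-concave on $[3/4,6/5]$. So $W$ is log-concave there and has its minimum at an endpoint. Both $W(3/4)=0.267\ldots$ and $W(6/5)=0.262\ldots$ exceed $1/4$.

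*Step 4: $\varepsilon>1/4$.* Now A3(a) holds and $k<4/5$. The mean of $\psi_k(a+\cdot)$ under any symmetric law is nonnegative. With $X=\psi_k(a+\sigma_0Z)$, this gives

$$\operatorname{Var}\psi_k(a+e)\le(1-\varepsilon)EX^2+\varepsilon k^2-(1-\varepsilon)^2(EX)^2.\tag{15}$$

If $\sigma_0<1$, choose $a'\ge0$ so that $X'=\psi_k(a'+Z)$ has the same mean as $X$. As functions of $Z$, the difference $X'-X$ is first nonpositive and then nonnegative, and $X'+X$ is nondecreasing. Hence $EX'^2\ge EX^2$. It thus suffices to bound the right side of (15) for $\sigma_0=1$. Call it $S(a)$, and note that $S(0)=I$.

Let $\mu(a)=E\psi_k(a+Z)$ and $q(a)=P(|a+Z|<k)$. Let $\kappa_i(a)$ be the cumulants of $a+Z$ given $|a+Z|<k$. These conditional laws form an exponential family with natural parameter $a$, so $\kappa_i'=\kappa_{i+1}$ and $(\log q)'=\kappa_1-a$. Since $\mu'=q$,

$$S'=2(1-\varepsilon)\,q\,\Omega,\qquad \Omega=\kappa_1-(1-\varepsilon)\mu,\qquad\Omega'=q\Big[\frac{\kappa_2}q-(1-\varepsilon)\Big].$$

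A unimodal law on an interval of length $2k$ has variance at most $4k^2/9$ (Jacobson 1969), so $\kappa_2<1/3$. Pearson's inequality between kurtosis and skewness reads $\kappa_4/\kappa_2^2+2\ge\kappa_3^2/\kappa_2^3$. Therefore

$$\Big(\log\frac{\kappa_2}q\Big)''=\frac{\kappa_4}{\kappa_2}-\frac{\kappa_3^2}{\kappa_2^2}+1-\kappa_2\ge1-3\kappa_2>0.$$

By (11),

$$(1-\varepsilon)q(0)=I\ge\frac{k^2}{1+k^2}>\frac{4k^2}9\ge\kappa_2(0).$$

Thus $\kappa_2/q$ is convex and starts below $1-\varepsilon$, so $\Omega'$ is negative at first and changes sign at most once. Since $\Omega(0)=0$, the same is true of $\Omega$ and of $S'$. Hence $S(a)\le\max(S(0),S(\infty))$. Finally, (12) and (11) give

$$S(\infty)=k^2\big(1-(1-\varepsilon)^2\big)\le k^2(1-I)\le I.\qquad\square$$

*Proof of Theorem 3.2* By A2 and (2), $E\psi_k^2(u)\le I$ and $B=P(|u|\le k)\ge I$. Proposition 3.1 and (4) give $\gamma^{(3)}\le I+(M-1)I$. Hence $\upsilon^{(3)}(\psi_k,P)\le M/I$ for all $P\in\mathcal P$.

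The law with $m\equiv\theta$ and $e\sim F^*$ belongs to $\mathcal P$. At this law, for every $\psi\in\Psi$,

$$\upsilon^{(3)}=\frac{M\,E\psi^2(u^*)}{[E\psi(u^*)\psi_k(u^*)]^2}\ge\frac MI.$$

Equality requires $\psi$ to be a multiple of $\psi_k$ almost everywhere. □

### 6.3 Proof of the comparison

*Proof of Theorem 3.3* The Cauchy–Schwarz inequality and Chebyshev's inequality for the nondecreasing functions $\chi^2$ and $Q$ give

$$J^2=\Big(\int\chi\ell\Big)^2\le I\int\chi^2\le\frac{IJ}M.$$

This is the first inequality in (6), and equality forces $\chi=b\ell$ for some $b>0$.

Suppose that $\chi=b\ell$. Since $\ell$ increases strictly on $(0,I)$, $\Delta$ vanishes there, and so $Q=1/b$ there. Then $bQ\ge1$ on $(0,1)$, and $\Delta(1)=\int\ell(1-bQ)=0$ shows that $Q$ is constant. Conversely, a constant $Q$ gives $\chi=\ell/M$ and $J=I/M$. This proves (a).

Note that $k_M\le k$. Put $\xi_0=\min(\ell,k_M)$ and $\omega_0=\ell/\xi_0=\max(1,\ell/k_M)$. Using $-(f^*)'=\psi_kf^*$, we find

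$$\int\omega_0=(1-\varepsilon)N(k_M)=M,\qquad J_0:=\int\xi_0\ell=(1-\varepsilon)(2\Phi(k_M)-1)=M\,I(\varepsilon_M).$$

Since $Q\ge1$, and $\omega_0>1$ only where $\xi_0=k_M$,

$$\int\xi_0^2Q\le\int\xi_0^2+(M-1)k_M^2=\int\xi_0^2\omega_0=J_0.$$

Lemma 6.1(a) now gives $J_0\le J$, which is the second inequality. The third follows from (12), because

$$\frac{1/J_0}{M/I}=\frac{\Gamma(k)}{\Gamma(k_M)}<\frac\pi2.\tag{16}$$

In case (b), $1\le\omega_0\le1/p_1$. So $Q-\omega_0$ has integral zero and is first nonpositive and then nonnegative. Hence $\int\chi^2\omega_0\le\int\chi^2Q=J$, and

$$J^2=\Big(\int\chi\xi_0\omega_0\Big)^2\le J_0\int\chi^2\omega_0\le J_0J.$$

Therefore $J=J_0$. Equality in the Cauchy–Schwarz step then gives $\chi=\xi_0$, that is, $\psi_Q=\psi_{k_M}$.

Every $M>1$ arises in case (b): take $p_1$ small and $P(p=p_1)=(M-1)p_1/(1-p_1)$. Letting $\varepsilon\to0$ and $M\to\infty$ in (16) proves (c). □

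### 6.4 Proof of the bounds for arbitrary estimators

*Proof of Theorem 4.1* We prove the upper bounds first and then the lower bounds.

*Upper bounds.* Put $c_n=c/\sqrt n$. For nondecreasing $\psi$, the estimator can exceed $\theta+c_n$ only if $U_n(\theta+c_n)\ge0$. The other tail is handled in the same way. By A2, uniformly over $\mathcal P$,

$$E\psi(u-c_n)=-\int P(s<u\le s+c_n)\,d\psi(s)\le-c_n(B_0+o(1)),\qquad B_0=(1-\varepsilon)\int\varphi\,d\psi.$$

Here $B_0=J$ for $\psi_Q$ and $B_0=I$ for $\psi_k$.

Suppose that, up to a term that is uniformly $o_P(\sqrt n)$, $U_n(\theta+c_n)$ is a sum of uniformly bounded i.i.d. variables with this mean and with second moment at most $\gamma+o(1)$. Apply the central limit theorem for triangular arrays along any sequence of laws for which the variances converge. It shows that the limiting maximal risk is at most $2\Phi(-cB_0/\sqrt\gamma)$.

In (a) the summands are $\delta_i\psi_Q(u_i-c_n)/p(\mathbf w_i)$. For $s\le k$ we have $P(|u-c_n|\le s)\ge P(|u^*|\le s)-c_n$. So the quantile function of $|\psi_Q(u-c_n)|$ is at most $\chi(\min(v+c_n,I))$, and we may take $\gamma=J$. This gives the upper bound in (a).

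In (b), fix $\alpha>0$. By compactness, there is a finite partition into cells of positive probability with the following property: for each $f\in\mathcal K$, some function $\bar f$ constant on the cells satisfies $E\min(|f-\bar f|^2,4k^2)\le\alpha$.

Use (7) with this partition. Put $X=\psi_k(u-c_n)$ and $r=E(X\mid\mathbf w)$, and let $\bar r$ be the conditional mean of $X$ given the cell. Since $r$ is a 1-Lipschitz function of $m-\theta$ bounded by $k$, we have $E(r-\bar r)^2\le\alpha$.

With probability tending to one, every cell contains an observed response, and then the weights $\delta_i/p_n(\mathbf w_i)$ add up to $n_j$ on $\mathcal B_j$. On each cell, $p_n/p$ is constant and tends to one, and its law depends only on the design. The cell sums of $\delta_i(X_i-\bar r_i)/p(\mathbf w_i)$ are centered and uniformly $O_P(\sqrt n)$. Hence, uniformly,

$$U_n(\theta+c_n)=\sum_{i=1}^n\Big[\bar r_i+\frac{\delta_i}{p(\mathbf w_i)}(X_i-\bar r_i)\Big]+o_P(\sqrt n).$$

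The summands have mean $EX$. By Proposition 3.1, their second moment is

$$EX^2+E\Big[\Big(\frac1p-1\Big)\big\{\operatorname{Var}(X\mid\mathbf w)+(r-\bar r)^2\big\}\Big]\le MI+\frac\alpha{\inf p}+o(1).$$

Letting $\alpha\to0$ gives the upper bound in (b).

*Lower bounds.* We use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) in the following form. If a family $(P_\theta)$ is differentiable in quadratic mean at $0$ with information $i_0>0$, then for every estimator sequence and every $\theta_0>0$,

$$\liminf_n\ \sup_{|\theta|\le\theta_0}P_\theta\big(\sqrt n|\widetilde\theta_n-\theta|>c\big)\ge2\Phi(-c\sqrt{i_0}).\tag{17}$$

For (b), fix $\sigma\in(0,1)$ and put $\tau=\sqrt{1-\sigma^2}$. Let $b(t)$ have mean one and take finitely many values $b_j$, with probabilities $q_j$. By A4 there is a function $g(t)$ that is $N(0,\tau^2)$ and independent of $b(t)$. Define

$$m_\theta(t)=\theta+\tau\,\Phi^{-1}\Big(\sum_jq_j\,\Phi\Big(\frac{g(t)+\theta b(t)-\theta b_j}\tau\Big)\Big).$$

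The inner sum is the distribution function of $g+\theta b$ evaluated at $g(t)+\theta b(t)$, so $m_\theta(t)$ is exactly $N(\theta,\tau^2)$. Thus $y=m_\theta(t)+\sigma u^*$, with $u^*$ independent of $\mathbf w$, defines a law in $\mathcal P$ with center $\theta$.

The second term of $m_\theta$ lies between the smallest and the largest of the numbers $g+\theta b-\theta b_j$. So $(m_\theta-g)/\theta$ is bounded, and differentiation shows that it tends to $b$ as $\theta\to0$. By dominated convergence, the law of the observed data is differentiable in quadratic mean at $0$, with information $\sigma^{-2}I\,E(pb^2)$.

Take a sequence of such families with $\sigma\to1$ and $b\to1/(Mp)$ uniformly. Their informations tend to $I/M$. Each set $\{m_\theta-\theta:|\theta|\le1\}$ is compact, and these sets converge to $\{0\}$ because $\tau\to0$. Their union with $\{0\}$ is a compact set $\mathcal K$, for which (17) gives equality in (b).

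For (a), we first build a difficult family outside model (1). Strassen (1965) showed that if $X_1$ is smaller than $X_2$ in the convex order, they can be coupled so that $E(X_2\mid X_1)=X_1$. By Lemma 6.1(c), there is therefore a joint law $\nu$ of $z\sim F^*$ and $t$ such that

$$E\big(1/p(t)\mid z\big)=\psi_k(z)/\psi_Q(z),$$

with the sign of $z$ independent of $(|z|,t)$. The bounded function $Y=\psi_Q(z)/p(t)$ satisfies

$$E_\nu(Y\mid t)=0,\qquad E_\nu(Y\mid z)=\psi_k(z),\qquad E_\nu(pY^2)=J.$$

Fix $\alpha\in(0,1)$ and set

$$\nu_\theta=(1-\alpha)(1+\theta Y)\,\nu+\big[f^*(z-\theta)-(1-\alpha)(1+\theta\psi_k(z))f^*(z)\big]dz\,dt.$$

Since $\psi_k$ is bounded and Lipschitz, the bracket equals $\alpha f^*(z)[1+\theta\psi_k(z)+O(\theta^2)]$, uniformly in $z$. So, for small $\theta$, $\nu_\theta$ is a probability law under which $z-\theta\sim F^*$ and $t$ is uniform.

Let $f_{j,\theta}$ be the density of $z$ given $t\in C_j$ under $\nu_\theta$, for $1\le j\le L$. Consider the auxiliary experiment with the given design in which $y$, given $(\mathbf w,\delta)$, has density $f_{j,\theta}$ when $t\in C_j$. We have $f_{j,\theta}=f_{j,0}[1+\theta Y_j+O(\theta^2)]$ uniformly. Here $Y_j(z)$ is the conditional mean, given $z$ and the cell, of the variable that equals $Y$ on the first component of the mixture $\nu_0$ and $\psi_k(z)$ on the second.

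This experiment is differentiable in quadratic mean. Its information is positive, since $L^{-1}\sum_jY_jf_{j,0}=\psi_kf^*$. By Jensen's inequality, the information is at most $E_\nu(\bar pY^2)+\alpha k^2$, where $\bar p$ is the cell average of $p$. This bound tends to $J$ as $L\to\infty$ and $\alpha\to0$.

It remains to imitate the auxiliary experiment within $\mathcal P$. Fix $n$ and $\theta$. Apply (8) and (10) to the auxiliary law of $(y,t)$, using $L'$ cells, where $L'$ is a multiple of $L$. Every $\boldsymbol\zeta$ gives a law in $\mathcal P$ with center $\theta$. Now draw $\boldsymbol\zeta$ uniformly from $[0,1)^{L'}$.

With probability at least $1-n^2/L'$, the $t_i$ fall in distinct cells. On this event, given the $(\mathbf w_i,\delta_i)$, the values $g_{L',\boldsymbol\zeta}(t_i)$ are independent and have the densities $f_{j,\theta}$ of the auxiliary experiment. As $\sigma\to0$, the rescaling and convolution in (10) change each of these $L$ densities by a vanishing amount in $L^1$.

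The law of the auxiliary sample is therefore a total variation limit of mixtures of sample laws from $\mathcal P$ with center $\theta$. So the maximal risk of any estimator over $\mathcal P$ is at least its risk in the auxiliary experiment, for every $n$ and every small $\theta$. Applying (17) and letting $L\to\infty$ and $\alpha\to0$ gives $R_c(\mathcal P)\ge2\Phi(-c\sqrt J)$. □
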